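\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathsf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Convergence rates of additive properties\\ for arbitrary graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a property additive if a graph has it whenever its nodes split into two sets that each induce a graph having it. Examples include having a cycle cover, structural stability, and structural controllability. Let $P_n$ be the probability that a graph on $n$ nodes sampled from a graphon has the property, with $n$ restricted to multiples of a natural period. For every additive property and every measurable graphon, we characterize when $1-P_n$ decays at an exponential rate, at a given stretched exponential rate, or at a given polynomial rate. This happens exactly when an arithmetic condition and a geometric condition hold, and the probability that one given node lies in no induced subgraph with the property decays at a corresponding rate. If that probability is summable and the geometric condition holds, then $P_n$ tends to the reciprocal of an integer. We also give a variational formula for $\lim P_n^{1/n}$.
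\end{abstract}

\section{Introduction and Main Result}

This paper is about how fast a random graph $G_n$, sampled from a graphon $W$, acquires a global property as $n$ grows. The model case is the $H$-property, which concerns the existence of a node-wise disjoint cycle cover. For step-graphons, Belabbas, Chen and Ba\c{s}ar established a zero-one law~\cite{BCB,BC}. Gao and Chen treated the residual case~\cite{GC}, and Chen treated directed graphs~\cite{Chen}. Gao, Hu and Chen~\cite{GHC} then proved that the probability approaches its limit exponentially fast or at the rate $O(n^{-1/2})$, according to the position of the concentration vector relative to the edge cone.

In these works, cycle covers stand in for system properties such as stability and controllability, which are harder to describe. For structural stability of directed graphs, Belabbas~\cite{Bel} obtained limit laws for one necessary condition and one sufficient condition, and showed that the two laws can disagree.

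We show that a theory of convergence rates needs neither a combinatorial description of the property nor a block structure of the graphon. It needs only \emph{additivity}: two networks that have the property still have it when they are put together. Let $P_n$ be the probability that $G_n$ has a given additive property, with $n$ a multiple of the period defined below. Let $u_n$ be the probability that node $1$ lies in no induced subgraph of $G_n$ that has the property. Theorem~\ref{thm:main} contains the following results.
\begin{enumerate}
\item The sum $\sum(1-P_n)/n$ is finite if and only if $\sum u_n$ is finite and two conditions hold, one arithmetic and one geometric.
\item In that case a single node dictates the rate. We have $1-P_n=O(n^{-\alpha})$ if and only if $u_n=O(n^{-\alpha-1})$, and $1-P_n$ is (stretched) exponentially small if and only if $u_n$ is.
\item If only the arithmetic condition fails, then $P_n\to 1/m$ for an integer $m\geq 2$.
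\item If $\sum nu_n$ is finite, then the two conditions characterize $P_n\to1$.
\item The limit of $P_n^{1/n}$ always exists and is the value of a convex program.
\end{enumerate}

Earlier work on arbitrary graphons concerns particular properties: connectivity~\cite{HV}, Hamiltonicity~\cite{GHP}, and the largest number of disjoint copies of a fixed graph, which Hladk\'y, Hu and Piguet~\cite{HHP} determined up to $o(n)$. Lemma~\ref{lem:packing} and the duality before it adapt their arguments. Our three conditions are counterparts of the divisibility, space and covering barriers for perfect tilings of dense hypergraphs~\cite{KM,Han,Lang}. From that area we borrow absorption~\cite{RRS}, in its form based on reachability and lattices~\cite{LM,Han}. There the tiles have a fixed size and all nodes are covered with uniform robustness. Here neither is assumed. The statements on rates are modeled on classical theorems for random walks~\cite{Spitzer,Erickson,BK}.

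\medskip
\noindent\textit{Notation.} We write $[t]:=\{1,\ldots,\lfloor t\rfloor\}$ and $a^\pm:=\max(\pm a,0)$. Lebesgue measure on $[0,1]^k$ is denoted by $\mu$, and $\int f$ is the integral over $[0,1]$. Dyadic intervals are half-open. The letter $c$ denotes positive constants that may change from line to line. They may depend on the property, the graphon and other fixed parameters, but not on the number of nodes. We write $a_n=e^{-\Omega(b_n)}$ if $a_n\le e^{-cb_n}$ for all large $n$.

\subsection{Graphon, additive property, and key objects}

A graphon is a Borel function $W:[0,1]^2\to[0,1]$. We sample a graph $G$ on the nodes $1,2,\ldots$ in two steps:
\begin{enumerate}
\item Each node $i$ receives an independent \emph{coordinate} $r_i$, uniform on $[0,1]$.
\item Given the coordinates, each pair $(i,j)$ of distinct nodes becomes an edge independently, with probability $W(r_i,r_j)$.
\end{enumerate}
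In the undirected model, $W$ is symmetric and the pairs are unordered. In the directed model they are ordered. Everything below holds for both. We write $G[U]$ for the subgraph induced by $U$, together with its coordinates, and $G_n:=G[[n]]$.

\begin{definition}[Additive property]
A property is a class of finite graphs with node coordinates that is invariant under relabeling and Borel in the coordinates. It is {\bf additive} if a graph has it whenever the node set can be split into two sets that each induce a graph having it. A finite node set $U$ is a {\bf tile} if $G[U]$ has the property or $U$ is empty.
\end{definition}

Thus a disjoint union of tiles is a tile. Having a spanning subgraph whose components belong to a given family, finite or infinite, is additive. So are structural stability, and structural controllability with a separate input at each marked node, as block diagonal matrices show. We allow dependence on the coordinates in order to include random node marks such as inputs and self-loops: a coordinate together with a mark can be encoded as a single uniform coordinate.

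Fix $W$ and an additive property, and let
\[
P_n:=\bP(G_n \text{ has the property}).
\]
We exclude the trivial case where $P_n=0$ for all $n\ge1$. The \emph{period} $d$ is the greatest common divisor of the $n$ with $P_n>0$. \emph{In all limits, series and asymptotic bounds involving $P_n$, the index runs over multiples of $d$.}

For $x\in[0,1]^k$, let $p_k(x)$ be the probability that $[k]$ is a tile given that its coordinates are $x$. Put $T_k:=\{x: p_k(x)>0\}$. The first two key objects depend only on these sets.

\begin{definition}[Invariant]
A measurable $g:[0,1]\to\R/\Z$ is an {\bf invariant} if $g(x_1)+\cdots+g(x_k)=0$ for all $k$ and almost all $x\in T_k$.
\end{definition}

The invariants, taken up to null sets, form a group $\Gamma$. Exactly $d$ of them are constant. We set $m:=|\Gamma|/d$, which is a positive integer or $\infty$.

\begin{definition}[Supporting function]
A measurable $h:[0,1]\to\R$ is {\bf supporting} if $h(x_1)+\cdots+h(x_k)\ge0$ for all $k$ and almost all $x\in T_k$. It is {\bf $K$-supporting} if this holds for $k\le K$.
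\end{definition}

Equivalently, $h$ is supporting if, almost surely, $\sum_{i\in U}h(r_i)\ge0$ for every tile $U$. These functions replace the inward normals of the edge cone in~\cite{GHC}.

\begin{definition}[Single-node failure probability]
For $n\ge1$, we let $u_n$ be the probability that no tile $U\subseteq[n]$ contains node $1$.
\end{definition}

Finally, a \emph{speed} is a nondecreasing $\psi:[1,\infty)\to(0,\infty)$ such that $\psi(t)/t$ is nonincreasing and $\psi(t)/\log t\to\infty$. The main examples are $t^\beta$ for $0<\beta\le1$.

\subsection{Main result}

The three conditions are:
\begin{description}
\item[\it A:] Every invariant is constant almost everywhere, i.e., $m=1$.
\item[\it B:] Every integrable supporting function $h$ that is not almost everywhere zero satisfies $\int h>0$.
\item[\it C:] $\sum_n u_n<\infty$.
\end{description}

\begin{theorem}[Main Theorem]\label{thm:main}
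Consider any graphon and any additive property with $P_n>0$ for some $n$. Let $\alpha>0$ and let $\psi$ be a speed. Along multiples of $d$, the following hold:
\begin{enumerate}
\item $\sum_n(1-P_n)/n<\infty$ if and only if Conditions $A$, $B$ and $C$ hold.
\item The rates are characterized by
\begin{align*}
1-P_n=O(n^{-\alpha})&\iff A,\ B \text{ and } u_n=O(n^{-\alpha-1}),\\
1-P_n=e^{-\Omega(\psi(n))}&\iff A,\ B \text{ and } u_n=e^{-\Omega(\psi(n))}.
\end{align*}
\item If $B$ and $C$ hold, then $m<\infty$, $P_n\to1/m$, and $\sum_n|P_n-1/m|/n<\infty$. In this case $|P_n-1/m|$ is $O(n^{-\alpha})$ if $u_n=O(n^{-\alpha-1})$, and is $e^{-\Omega(\psi(n))}$ if $u_n=e^{-\Omega(\psi(n))}$.
\item Suppose that $\sum_n nu_n<\infty$. Then $P_n\to1$ if $A$ and $B$ hold, and $\limsup P_n<1$ otherwise.
\item Let $\rho:=\inf\{\int e^h : h \text{ is supporting}\}$. Then $P_n\le\rho^n$ for all $n$, and $P_n^{1/n}\to\rho$.
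\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
For cycle covers and a step-graphon with connected skeleton, our Condition $B$ is the conjunction of Conditions $A$ and $B$ of~\cite{GHC}; see Section~\ref{sec:examples}. Items~1 and~4 leave out one regime, in which $P_n\to1$ while both $\sum(1-P_n)/n$ and $\sum nu_n$ diverge. We do not characterize that regime, and Section~\ref{sec:examples} shows that $B$ can fail in it.
\end{remark}

Section~\ref{sec:proof} contains the proof. After preliminaries, Subsection~\ref{ssec:nec} shows that the conditions are necessary. Sufficiency takes three steps. We find a tile that contains almost all nodes (Subsection~\ref{ssec:almost}), cover the other nodes using a small reserve (Subsection~\ref{ssec:reserve}), and absorb what remains of the reserve (Subsection~\ref{ssec:upper}). The first and third steps fail with exponentially small probability, so the second determines the rate. Subsection~\ref{ssec:rho} proves item~5. Section~\ref{sec:examples} treats step-graphons and gives examples.

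\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Preliminaries}

\subsubsection{On the classical tools}

Besides textbook results, such as the inequalities of Hoeffding and McDiarmid~\cite{BLM}, we use the following.

\emph{Koml\'os' theorem}~\cite{Komlos}. A bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.

\emph{Minimax theorem}~\cite{Fan}. Let $w$ range over a nonempty weak$^*$ compact convex subset of $L^\infty$, and $z$ over a nonempty convex set. If a real function $F(w,z)$ is affine and weak$^*$ continuous in $w$ and concave in $z$, then $\min_w\sup_zF=\sup_z\min_wF$.

\emph{Bennett's inequality}~\cite{BLM}. If $Y_i\in[0,y]$ are independent and $\sum\bE Y_i^2\le\sigma^2$, then $\bP(\sum(Y_i-\bE Y_i)\ge x)\le(e\sigma^2/(xy))^{x/y}$ for $x>0$.

\emph{Spitzer's criterion}~\cite{Spitzer}, \cite[Ch.~XII]{Feller}. If a random walk $Z_j$ has integrable steps of mean at most $0$ that are not almost surely zero, then $\sum_j\bP(Z_j<0)/j=\infty$.

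\subsubsection{On covering a single node}

A set $S$ \emph{serves} a node $v\notin S$ if there is a tile $U$ with $v\in U\subseteq S\cup\{v\}$. Let $u(x,t)$ be the probability that a given set of $t$ nodes does not serve $v$, given $r_v=x$. Thus $u_n=\int u(\cdot,n-1)$, which is nonincreasing in $n$. Given $r_v$, disjoint sets serve $v$ independently, so $u(x,s+t)\le u(x,s)u(x,t)$.

Let $\tau(x)$ be the least $t\in\{1,2,4,\ldots\}$ with $u(x,t)\le1/4$, and $\infty$ if there is none. If $\tau(x)\ge2n$, then $u(x,n-1)>1/4$, because $[n,2n)$ contains a power of two. Hence
\begin{equation}\label{eq:utau}
\tfrac14\mu\{\tau\ge2n\}\le u_n\le\int4^{-\lfloor(n-1)/\tau\rfloor}
\le\sum_{j\ge0}4^{-j}\mu\Big\{\tau>\frac{n-1}{j+1}\Big\}.
\end{equation}
Summing the first two inequalities over $n$ shows that $C$ is equivalent to $\int\tau<\infty$. It also follows from~\eqref{eq:utau} that $\sum nu_n<\infty$ implies $\int\tau^2<\infty$, and that
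\begin{equation}\label{eq:tail}
u_n=O(n^{-\alpha-1})\iff\mu\{\tau\ge t\}=O(t^{-\alpha-1}).
\end{equation}

\begin{lemma}\label{lem:dom}
Assume $C$. Let $\xi,\zeta\ge0$ be measurable functions such that, almost surely, $\xi(r_v)\le\sum_{i\in U\setminus\{v\}}\zeta(r_i)$ for every tile $U$ and every $v\in U$. Then $\xi\le2\tau\int\zeta$ almost everywhere. In particular, $h^-\le2\tau\int h^+$ for every supporting $h$.
\end{lemma}

\begin{proof}
Condition on $r_v=x$ and take a set $S$ of $\tau(x)$ other nodes. It serves $v$ with probability at least $3/4$. For almost every $x$, this event almost surely implies $\xi(x)\le\sum_{i\in S}\zeta(r_i)$. Taking expectations gives $\frac34\xi(x)\le\tau(x)\int\zeta$.
\end{proof}

\subsubsection{On a uniform version of Condition $B$}

\begin{lemma}\label{lem:gap}
Assume $B$ and $C$. There is $\delta\in(0,1/2]$ such that $\int h\ge\delta\int|h|$ for every integrable supporting $h$.
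\end{lemma}

\begin{proof}
Otherwise there are supporting $h_j$ with $\int|h_j|=1$ and $\int h_j\le1/j$. The laws $\pi_j$ of $(r_1,h_j(r_1))$ on $[0,1]\times\R$ are tight. Pass to a subsequence that converges weakly to a law $\pi(dx,dy)=dx\,\nu_x(dy)$. By Lemma~\ref{lem:dom}, $h_j^-\le2\tau$, so the $h_j^-$ are uniformly integrable. Therefore
\begin{equation}\label{eq:young}
\int y^-d\pi=\lim\int h_j^-\in[\tfrac12,1],\qquad \int y^+d\pi\le\liminf\int h_j^+\le\tfrac12.
\end{equation}

Let $N:=\{y\in\R^k:\sum y_i<0\}$. For every relatively open $O\supseteq T_k$, weak convergence gives
\[
\pi^{\otimes k}(T_k\times N)\le\liminf_j\pi_j^{\otimes k}(O\times N)\le\mu(O\setminus T_k).
\]
So $(\nu_{x_1}\otimes\cdots\otimes\nu_{x_k})(N)=0$ for almost all $x\in T_k$. Consequently, for any measurable family of probability measures $\nu'_x\ll\nu_x$ with finite means, the mean of $\nu'_x$ is a supporting function of $x$.

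First take $\nu'_x=\nu_x$. By~\eqref{eq:young} and $B$, almost every $\nu_x$ has mean zero. Next let $\nu'_x$ be $\nu_x$ conditioned on $(-\infty,0)$ when this set has positive mass, and $\nu_x$ otherwise. The resulting supporting function $h$ is nonpositive. By~\eqref{eq:young}, it is negative on a set of positive measure. Then $\max(h,-1)$ violates $B$.
\end{proof}

\subsubsection{On cells and invariants}

Assume $C$. Let $S$ be a set of $k\ge0$ nodes and let $v,v'$ be two other nodes. Let $\varphi^k_x$ be the probability that $S\cup\{v\}$ is a tile, given $G[S]$ and $r_v=x$. It belongs to the separable Hilbert space of square integrable functions of $G[S]$. By conditional independence,
\[
\langle\varphi^k_x,\varphi^k_{x'}\rangle=\bP\big(S\cup\{v\}\text{ and }S\cup\{v'\}\text{ are tiles}\mid r_v=x,\ r_{v'}=x'\big).
\]
If $\tau(x)<\infty$, then $\varphi^k_x\ne0$ for some $k$. The nonzero vectors are covered by countably many open balls, each with a center $\varphi\neq0$ and radius $\|\varphi\|/4$. Any two vectors in such a ball have inner product at least $\|\varphi\|^2/4$.

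Hence we can partition $[0,1]$, up to a null set, into at most countably many \emph{cells} $\Omega_1,\Omega_2,\ldots$ of positive measure, with integers $k_a\ge0$ and numbers $\beta_a>0$ such that
\begin{equation}\label{eq:cell}
\langle\varphi^{k_a}_x,\varphi^{k_a}_{x'}\rangle\ge\beta_a\qquad\text{for all }x,x'\in\Omega_a.
\end{equation}

The \emph{type} $y(U)$ of a finite node set lists its number of nodes in each cell. It is an element of the free abelian group on the cells. A \emph{tile type} is a vector that, with positive probability, is the type of a nonempty tile. Let $\Lambda$ be the subgroup generated by the tile types. Almost surely, every tile has its type in $\Lambda$.

\begin{lemma}\label{lem:group}
Assume $B$ and $C$. Then $m<\infty$, and $\bP(y([n])\in\Lambda)=1/m+O(e^{-cn})$ for $n$ divisible by $d$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the quotient of the free abelian group by $\Lambda$. We first show that it is finitely generated. Let $D_l$ be the union of the cells whose classes lie outside the subgroup of $\mathcal Q$ generated by the first $l$ cells. Almost surely, no tile has exactly one coordinate in $D_l$. Lemma~\ref{lem:dom} gives $\one_{D_l}\le2\tau\mu(D_l)$, and so $\mu(D_l)\le2\mu(D_l)\int_{D_l}\tau$. Since $\int_{D_l}\tau\to0$, the set $D_l$ is empty for large $l$.

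Suppose that $\mathcal Q$ is infinite. Then it has a nonzero homomorphism to $\Z$. This defines a nonzero function $h$, constant on cells, whose sum over every tile is almost surely zero. Lemma~\ref{lem:dom} applies with $\xi=\zeta=h_b:=\min(|h|,b)$ and gives $h_b/\int h_b\le2\tau$ for $b>0$. If $h$ were not integrable, these functions of integral one would tend to zero pointwise as $b\to\infty$, contradicting dominated convergence. So $h$ and $-h$ are both integrable and supporting, which contradicts $B$. Thus $\mathcal Q$ is finite.

Distinct homomorphisms $\mathcal Q\to\R/\Z$ define distinct invariants. Conversely, let $g$ be an invariant. Almost surely, $g(r_v)=g(r_{v'})$ whenever $S\cup\{v\}$ and $S\cup\{v'\}$ are tiles. By~\eqref{eq:cell}, $g$ is almost everywhere constant on each cell, so it comes from such a homomorphism. Hence $\Gamma$ is the dual group of $\mathcal Q$, and
\[
\bP(y([n])\in\Lambda)=\frac1{|\Gamma|}\sum_{g\in\Gamma}\Big(\int e^{2\pi\mathrm ig}\Big)^n.
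\]
Each of the $d$ constant invariants contributes $1$ to the sum. For the others, $|\int e^{2\pi\mathrm ig}|<1$.
\end{proof}

\subsection{On the necessity of the conditions}\label{ssec:nec}

\begin{proposition}\label{prop:nec}
The following hold:
\begin{enumerate}
\item $1-P_n\ge u_n$ and $1-P_n\ge\frac18\min(\frac14,n\mu\{\tau\ge2n\})$.
\item If $A$ fails, then $\limsup P_n\le1/2$.
\item If $B$ or $C$ fails, then $\sum(1-P_n)/n=\infty$.
\item If $B$ fails and $\sum nu_n<\infty$, then $\limsup P_n<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item 1.} The first bound is immediate. For the second, choose $E\subseteq\{\tau\ge2n\}$ of measure $a:=\min(1/(4n),\mu\{\tau\ge2n\})$. For $i\le n$, consider the event that $r_i\in E$ and no tile in $[n]$ contains $i$. Each of these events has probability at least $a/4$, and any two intersect with probability at most $a^2$. So $1-P_n\ge na/4-n^2a^2/2\ge na/8$.

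\emph{Item 2.} For a nonconstant invariant $g$,
\[
P_n\le\bE\,\frac{1+\cos(2\pi\sum_{i\le n}g(r_i))}{2}\le\frac12+\frac12\Big|\int e^{2\pi\mathrm ig}\Big|^n\longrightarrow\frac12.
\]

\emph{Item 3.} Let $h$ violate $B$. Put $Y_i:=h(r_i)$ and $Z_n:=Y_1+\cdots+Y_n$. Then $1-P_n\ge\bP(Z_n<0)$, and Spitzer's criterion applies to the walk $(Z_{dj})_j$.

For $C$, suppose that $\sum(1-P_n)/n<\infty$. By item~1, the nonincreasing sequence $\min(1/(4n),\mu\{\tau\ge2n\})$ is summable, hence is $o(1/n)$. It therefore equals $\mu\{\tau\ge2n\}$ for large $n$, and $\int\tau<\infty$.

\emph{Item 4.} Keep $h$, $Y_i$ and $Z_n$ as above. If $\int h<0$, then $P_n\to0$. So let $\int h=0$. Lemma~\ref{lem:dom} gives $\bE(Y_1^-)^2<\infty$. Following Klass~\cite{Klass}, define $b=b_n>0$ by
\[
n\,\bE\min(Y_1^2,\,b|Y_1|)=b^2.
\]
Then $b\to\infty$, and hence $b^2\ge cn$.

We claim that $\bE|Z_n|\ge cb$. By the Marcinkiewicz--Zygmund inequality, it suffices to prove this bound for $\bE(\sum Y_i^2)^{1/2}$. Suppose first that $n\bE[Y_1^2;|Y_1|\le b]\ge b^2/2$. Then $b^{-2}\sum Y_i^2\one_{|Y_i|\le b}$ has mean at least $1/2$ and second moment at most $2$, and the Paley--Zygmund inequality gives the bound. Otherwise $n\bE[|Y_1|;|Y_1|>b]\ge b/2$, while $\bP(|Y_1|>b)\le1/n$. The outcomes in which exactly one $|Y_i|$ exceeds $b$ then give $\bE\max|Y_i|\ge b/(2e)$. This proves the claim.

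The sum $\sum\min(Y_i,b)$ is at most $Z_n$. Its mean lies in $[-b,0]$, and its variance is at most $n\bE(Y_1^-)^2+b^2$. Hence $\bE(Z_n^-)^2=O(b^2)$. Since $\bE Z_n^-=\frac12\bE|Z_n|$, the Cauchy--Schwarz inequality yields
\[
1-P_n\ge\bP(Z_n<0)\ge(\bE Z_n^-)^2/\bE(Z_n^-)^2\ge c.\qedhere
\]
\end{proof}

\subsection{On almost spanning tiles}\label{ssec:almost}

For a Borel set $E\subseteq[0,1]^k$, let $z_E$ be the sum of the $k$ one-dimensional marginals of $\one_E$. Thus $\int hz_E=\int_E\sum_ih(x_i)\,dx$. Let $\cX_K$ be the cone of finite nonnegative combinations of the $z_E$ with $E\subseteq T_k$ and $k\le K$. A bounded $h$ is $K$-supporting if and only if $\int hz\ge0$ for all $z\in\cX_K$.

For bounded $f\ge0$, define
\[
\Phi_K(f):=\sup_{z\in\cX_K}\Big(\int z-K\int(z-f)^+\Big).
\]
The expression in parentheses is the minimum of $\int wf-\int(w-1)z$ over measurable $w$ with $0\le w\le K$. The minimax theorem gives
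\begin{equation}\label{eq:dual}
\Phi_K(f)=\min\Big\{\int wf:\ 0\le w\le K,\ w-1\text{ is $K$-supporting}\Big\}.
\end{equation}
In particular, $0\le\Phi_K(f)\le\int f$, and $\Phi_K$ is positively homogeneous.

Let $n_j\to\infty$. We say that sets $U_j\subseteq[n_j]$ have \emph{profile} $f$ if $|\{i\in U_j:r_i\in I\}|/n_j\to\int_If$ for every dyadic interval $I$.

\begin{lemma}\label{lem:packing}
Almost surely, the following holds for all $K$, all bounded $f\geq0$, and all sequences $U_j\subseteq[n_j]$ with profile $f$: the set $U_j$ contains a tile with at least $(\Phi_K(f)-o(1))n_j$ nodes.
\end{lemma}

\begin{proof}
Let $\epsilon,\eta\in(0,1)$ be rational. Call a dyadic cube $Q=I_1\times\cdots\times I_k$ of side length $s$ \emph{rich} if $\mu(Q\cap\{p_k<\eta\})\le(\epsilon s)^k/2$. We claim that, almost surely, a rich cube satisfies the following for all large $n$:
\begin{quote}
$(*)$ For any sets $V_l\subseteq\{i\le n:r_i\in I_l\}$ with $|V_l|\ge\epsilon sn$, there are distinct nodes $v_l\in V_l$, $l\le k$, that form a tile.
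\end{quote}
By the strong law for $U$-statistics, at most $((\epsilon s)^k/2+o(1))n^k$ tuples of distinct nodes have coordinates in $Q\cap\{p_k<\eta\}$. Condition on coordinates for which this holds, and fix the $V_l$. The number of tuples as in $(*)$ has mean at least $\eta(\epsilon sn)^k/3$ for large $n$. Changing one edge changes it by at most $k^2n^{k-2}$, and not at all if $k=1$. By McDiarmid's inequality, it vanishes with probability at most $e^{-cn^2}$. There are at most $2^{kn}$ choices of the $V_l$, so the Borel--Cantelli lemma proves the claim. We work on the event that the claim holds for all of the countably many triples $(\epsilon,\eta,Q)$.

Fix $z\in\cX_K$ and $\epsilon$. In the finite sum that defines $z$, replace each $E$ by $E\cap\{p_k\ge\eta\}$. Then replace this set by the union of the dyadic cubes of side length $s$ in which it has density at least $1-\epsilon^K/2$. These cubes are rich. If $\eta$ and then $s$ are small enough, martingale convergence shows that the new function $z'$ satisfies $\int|z-z'|\le\epsilon$.

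Write $z'=\sum_Qa_Qz_Q/\mu(Q)$ with $a_Q\geq0$. For a dyadic interval $I$ of length $s$, call $\int_Iz'$ the \emph{load} of $I$. It is the sum of the weights $a_Q$, each counted once for every factor of $Q$ equal to $I$. Go through the intervals and lower the weights until each $I$ has load at most $(\int_If-2\epsilon s)^+$. The total excess to be removed is at most $\int(z-f)^++3\epsilon$. Removing a unit of excess lowers the total load by at most $K$. So the remaining total load is at least
\[
\int z-K\int(z-f)^+-4K\epsilon.
\]

Now choose disjoint tiles in $U_j$ greedily, $\lfloor a_Qn_j\rfloor$ of them with coordinates in $Q$, for each $Q$. For large $j$, every interval of positive load keeps at least $\epsilon sn_j$ unused nodes of $U_j$ throughout. Hence $(*)$ permits every choice. The union of the chosen tiles is a tile. Since $z$ and $\epsilon$ were arbitrary, the lemma follows.
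\end{proof}

\begin{proposition}\label{prop:almost}
Assume $B$ and $C$, let $\delta$ be as in Lemma~\ref{lem:gap}, and let $\epsilon>0$. With probability $1-O(e^{-cn})$, for every $R\subseteq[\delta n/2]$, the set $[n]\setminus R$ contains a tile that misses at most $\epsilon n$ of its nodes.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:full}
\sup_K\Phi_K(f)=\int f\qquad\text{whenever }1-\delta\le f\le1.
\end{equation}
The minimizers $w_K$ in~\eqref{eq:dual} are bounded in $L^1$, because $f\ge1/2$. Let $w\geq0$ be a limit given by Koml\'os' theorem. For each $k$, all but finitely many $w_K-1$ are $k$-supporting. So $h:=w-1$ is supporting and integrable. Lemma~\ref{lem:gap} gives $\int hf\ge\int h-\delta\int|h|\ge0$. By Fatou's lemma, $\sup_K\Phi_K(f)\ge\int wf\ge\int f$.

Let $\Delta_n$ be the maximum, over $R\subseteq[\delta n]$, of the number of nodes of $[n]\setminus R$ missed by a largest tile in that set. We claim that $\Delta_n/n\to0$ almost surely. Consider any sequence $U_j=[n_j]\setminus R_j$ with $R_j\subseteq[\delta n_j]$ and $n_j\to\infty$. Along a subsequence, $|\{i\in U_j:r_i\in I\}|/n_j$ converges for every dyadic $I$. The limits are additive in $I$. By the strong law for the coordinates, they lie between $(1-\delta)\mu(I)$ and $\mu(I)$. So the subsequence has a profile $f$ with $1-\delta\le f\le1$. Lemma~\ref{lem:packing} and~\eqref{eq:full} now prove the claim.

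Choose $N$ with $\bE\Delta_N\le\epsilon N/2$ and $\lfloor\delta N\rfloor\ge3\delta N/4$. For large $n$, arrange all but fewer than $N$ nodes of $[n]$ in disjoint lists of length $N$, with every node of $[\delta n/2]$ in one of the first $\lfloor\delta N\rfloor$ positions of a list. The lists induce independent copies of $G_N$, and hence of $\Delta_N$. By Hoeffding's inequality, the copies of $\Delta_N$ sum to at most $\epsilon n-N$ with probability $1-O(e^{-cn})$. Given $R$, take a largest tile avoiding $R$ in each list and form their union.
\end{proof}

\subsection{On covering the remaining nodes from a reserve}\label{ssec:reserve}

A node that is hard to cover may need a large tile, and many large tiles could block the other nodes. We prevent this by taking each tile from one block of a nested family.

Let $J$ be a list of $M$ nodes, with $M$ a power of two. For each power of two $t\le M$, cut $J$ into $M/t$ consecutive \emph{$t$-blocks} of size $t$. The \emph{level} $L(v)$ of a node $v\notin J$, relative to $J$, is the least $t$ such that at least half of the $t$-blocks serve $v$. It is $\infty$ if there is no such $t$.

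\begin{lemma}\label{lem:greedy}
Let $J_1,J_2$ be disjoint lists of $M$ nodes. Measure the levels of the nodes of $J_1$ relative to $J_2$, and those of all other nodes relative to $J_1$. If $\sum_{v\in U}L(v)\le M/4$, then there is a tile $U'$ with $U\subseteq U'\subseteq U\cup J_1\cup J_2$.
\end{lemma}

\begin{proof}
Process $U$ in order of nonincreasing level, skipping nodes that already lie in a chosen tile. For a node $v$ of level $t$, we pick a $t$-block $S$ that serves $v$ and meets no earlier tile. We then choose a tile in $S\cup\{v\}$ that contains $v$.

Such a block exists. The tile chosen for an earlier node $v'$ meets at most $L(v')/t+1\le2L(v')/t$ of the $t$-blocks, since the blocks are nested and $L(v')\ge t$. So earlier tiles meet fewer than $M/(2t)$ of them, while at least $M/(2t)$ serve $v$. The chosen tiles are disjoint, and we let $U'$ be their union.
\end{proof}

\begin{lemma}\label{lem:levels}
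Assume $C$ and fix an integer $a\ge1$. Take $aM$ nodes outside $J$ and put
\[
\eta_{a,K}(M):=\bP\Big(\sum_vL(v)\one_{L(v)>K}>M/32\Big).
\]
Each of the following holds for all sufficiently large $K$, as $M$ runs over the powers of two:
\begin{enumerate}
\item $\sum_M\eta_{a,K}(M)<\infty$.
\item If $u_n=O(n^{-\alpha-1})$, then $\eta_{a,K}(M)=O(M^{-\alpha})$.
\item If $u_n=e^{-\Omega(\psi(n))}$ for a speed $\psi$, then $\eta_{a,K}(M)=e^{-\Omega(\psi(M))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Items 1 and 2.} Given $r_v=x$ with $\tau(x)\le M$, the $\tau(x)$-blocks serve $v$ independently, each with probability at least $3/4$. Hoeffding's inequality gives
\[
\bP(L(v)>\tau(x)\mid r_v=x)\le2e^{-M/(8\tau(x))}.
\]
This bound is trivially true if $\tau(x)>M$.

If $L(v)\le\tau(r_v)$ for all $v$, then the sum in the lemma is at most $\sum_vY_v$, where $Y_v:=\tau(r_v)\one_{\tau(r_v)>K}$. Take $K$ so large that $a\bE Y_v\le1/64$. For an integer $j\ge1$, truncate the $Y_v$ at $y=M/(64j)$ and apply Bennett's inequality with $x=M/64$. We obtain
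\[
\eta_{a,K}(M)\le2aM\!\int e^{-M/(8\tau)}+aM\mu\Big\{\tau>\frac M{64j}\Big\}
+\Big(\frac{64^2eaj}{M}\int_{\{\tau\le M\}}\tau^2\Big)^j.
\]
For $j=1$, summing over $M$ under the integrals bounds the sum of each term by a constant times $\int\tau$. This proves item~1. Under the hypothesis of item~2, by~\eqref{eq:tail}, the first two terms are $O(M^{-\alpha})$. The third is $O(M^{-j\min(\alpha,1)/2})$, so a large $j$ proves item~2.

\emph{Item 3.} The quantity $\eta_{a,K}$ is nonincreasing in $K$, so we may take $K$ to be a large power of two. After multiplying $\psi$ by a constant, we may assume that $u_{t+1}\le e^{-\psi(t)}$ for $t\ge K$. Below, $t$ is a power of two in $[K,M]$.

Call a $t$-block $S$ \emph{poor} if, given $G[S]$, it fails to serve an outside node with probability greater than $e^{-\psi(t)/2}$. The $t$-blocks are poor independently. By Markov's inequality, each is poor with probability at most $e^{-\psi(t)/2}$. So, for large $K$, the probability that at least a quarter of them are poor is at most
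\[
\big(2e^{-\psi(t)/8}\big)^{M/t}\le e^{-\psi(t)M/(16t)}\le e^{-\psi(M)/16}.
\]

Condition on a value of $G[J]$ for which this happens for no $t$. The levels of the outside nodes are then i.i.d. If $L(v)>t$, then more than a quarter of the $t$-blocks are not poor and yet fail to serve $v$. By Markov's inequality, this has conditional probability at most $4e^{-\psi(t)/2}$. In particular, some level is infinite with probability at most $4aMe^{-\psi(M)/2}$.

Put $L'(v):=L(v)$ if $K<L(v)\le M$, and $L'(v):=0$ otherwise. Let $\lambda:=\psi(M)/(8M)$, so that $2\lambda t\le\psi(t)/4$. Using $e^s-1\le se^s$ on the events $L(v)=2t$, we get, conditionally,
\[
\bE e^{\lambda L'(v)}\le1+8\lambda\sum_{t}te^{-\psi(t)/4}\le1+\frac{\lambda}{64a}.
\]
The last step holds for large $K$, uniformly in $M$, because $\psi(t)/\log t\to\infty$. Hence $\sum_vL'(v)>M/32$ with probability at most $e^{-\lambda M/64}$. Altogether,
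\[
\eta_{a,K}(M)\le Me^{-\psi(M)/16}+4aMe^{-\psi(M)/2}+e^{-\psi(M)/512}=e^{-\Omega(\psi(M))}.\qedhere
\]
\end{proof}

\subsection{On absorption and the upper bounds}\label{ssec:upper}

\begin{lemma}\label{lem:absorb}
Assume $C$. Let $\mathcal F$ be a finite set of cells and let $\delta\in(0,1)$. There is $\gamma>0$ such that, with probability $1-O(e^{-cn})$, some tile $R\subseteq[\delta n/4]$ has the following property. If $U\subseteq[n]\setminus R$ has at most $\gamma n$ nodes, all in cells of $\mathcal F$, and $y(U)\in\Lambda$, then $R\cup U$ is a tile.
\end{lemma}

\begin{proof}
Choose a basis of the lattice $\Lambda\cap\Z^{\mathcal F}$, and write each basis vector as an integer combination of tile types. This gives tile types $t_1,\ldots,t_s$ and a constant $b$ such that every $y\in\Lambda\cap\Z^{\mathcal F}$ can be written as
\begin{equation}\label{eq:comb}
y=\sum_l n_lt_l,\qquad n_l\in\Z,\qquad\sum_l|n_l|\le b\|y\|_1.
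\end{equation}

Fix one of these types $t$, and list its cells with multiplicity as $\Omega_{a_1},\ldots,\Omega_{a_k}$. A \emph{$t$-tuple} consists of distinct nodes $v_1,\ldots,v_k$ with $r_{v_i}\in\Omega_{a_i}$. A \emph{$t$-gadget} consists of nodes $w_1,\ldots,w_k$ and sets $S_1,\ldots,S_k$, all disjoint, with $|S_i|=k_{a_i}$. It is \emph{ready} if $\{w_1,\ldots,w_k\}$ and all $S_i\cup\{w_i\}$ are tiles. It \emph{accepts} a $t$-tuple disjoint from it if it is ready and all $S_i\cup\{v_i\}$ are tiles.

The node set of a ready gadget is a tile, being the union of the $S_i\cup\{w_i\}$. It remains a tile when an accepted tuple is added, since it then splits into $\{w_1,\ldots,w_k\}$ and the $S_i\cup\{v_i\}$.

Given the coordinates of a $t$-tuple, disjoint gadgets that avoid it accept it independently. By~\eqref{eq:cell}, each does so with probability at least
\[
\bP\big((w_1,\ldots,w_k)\text{ is a $t$-tuple and forms a tile}\big)\prod_i\beta_{a_i}>0.
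\]
Indeed, once the coordinates of the $w_i$ are also given, the $k+1$ events involved depend on disjoint sets of pairs and of remaining coordinates. Let $\beta>0$ be the least of these bounds over $t_1,\ldots,t_s$.

For a small $\kappa>0$ and each $l$, fix in advance $\lfloor\kappa n\rfloor$ gadgets for $t_l$ and $\lfloor\kappa n\rfloor$ further sets of size $\|t_l\|_1$. Take all of them disjoint and inside $[\delta n/4]$. Call one of the further sets a \emph{spare} if it is a tile of type $t_l$. Apply Hoeffding's inequality and a union bound over the polynomially many tuples. With probability $1-O(e^{-cn})$, for each $l$ there are at least $\beta\kappa n/2$ spares, and every $t_l$-tuple in $[n]$ is accepted by at least $\beta\kappa n/2$ gadgets.

Let $R$ be the union of the ready gadgets and the spares, and let $\gamma:=\beta\kappa/(2b)$. Given $U$, write $y(U)$ as in~\eqref{eq:comb}. Add to $U$ exactly $n_l^-$ spares of type $t_l$, for each $l$. The resulting set has type $\sum n_l^+t_l$, so it splits into $n_l^+$ tuples of each type $t_l$. There are at most $\beta\kappa n/2$ tuples, so we can greedily assign them to distinct accepting gadgets. These gadgets with their tuples, the other ready gadgets, and the unused spares partition $R\cup U$ into tiles.
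\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:main}]
We choose the constants in the following order.
\begin{itemize}
\item Take $\delta$ from Lemma~\ref{lem:gap}, and $K_1$ from Lemma~\ref{lem:levels} with $a=1$.
\item Take a finite set $\mathcal F$ of cells such that the rest $D$ of $[0,1]$ has $\mu(D)\le1/(64K_1)$.
\item Take $\gamma\le\delta/4$ from Lemma~\ref{lem:absorb}.
\item Take $K_2$ from Lemma~\ref{lem:levels} with $a:=\lceil8/\gamma\rceil$, and put $\epsilon:=\gamma/(256K_2)$.
\end{itemize}
For large $n$, let $M=M(n)$ be the power of two in $(\gamma n/8,\gamma n/4]$. Fix disjoint lists $J_1,J_2$ of $M$ nodes in $[\delta n/2]\setminus[\delta n/4]$. Put $J:=J_1\cup J_2$, and define levels as in Lemma~\ref{lem:greedy}. Let $\mathcal E_n$ be the event that all of the following hold:
\begin{itemize}
\item the conclusions of Proposition~\ref{prop:almost} and Lemma~\ref{lem:absorb};
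\item at most $M/(16K_1)$ nodes of $J$ have coordinates in $D$;
\item the levels exceeding $K_1$ sum to at most $M/32$ on each of $J_1$ and $J_2$;
\item the levels exceeding $K_2$ sum to at most $M/32$ on $[n]\setminus J$.
\end{itemize}
The count in the second line has mean at most $M/(32K_1)$, and $n\le aM$. So
\begin{equation}\label{eq:En}
\bP(\neg\mathcal E_n)\le O(e^{-cn})+2\eta_{1,K_1}(M)+\eta_{a,K_2}(M).
\end{equation}

Suppose that $\mathcal E_n$ holds and $y([n])\in\Lambda$. Let $R$ be the tile of Lemma~\ref{lem:absorb}. Proposition~\ref{prop:almost} splits $[n]\setminus(R\cup J)$ into a tile $U_1$ and a set $U_0$ with $|U_0|\le\epsilon n$. The set $U:=U_0\cup\{v\in J:r_v\in D\}$ satisfies
\[
\sum_{v\in U}L(v)\le\frac{3M}{32}+K_2\epsilon n+\frac M{16}\le\frac M4.
\]
Lemma~\ref{lem:greedy} gives a tile $U_2$ with $U\subseteq U_2\subseteq U_0\cup J$. The nodes outside $R\cup U_1\cup U_2$ form the set $J\setminus U_2$. It has at most $\gamma n$ nodes, all in cells of $\mathcal F$. Its type is $y([n])-y(R)-y(U_1)-y(U_2)$, which almost surely lies in $\Lambda$. So its union with $R$ is a tile, and therefore $[n]$ is a tile. We have shown that
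\[
0\le\bP(y([n])\in\Lambda)-P_n\le\bP(\neg\mathcal E_n).
\]

Now combine Lemma~\ref{lem:group}, the bound~\eqref{eq:En}, and Lemma~\ref{lem:levels}. For summability, note that the sum of $1/n$ over the $n$ with a given value of $M(n)$ is bounded. For speeds, note that $\psi(M)\ge\gamma\psi(n)/8$ and $\psi(n)=O(n)$.
\end{proof}

\begin{proof}[Proof of items 1, 2 and 4 of Theorem~\ref{thm:main}]
Each hypothesis on $u_n$ implies $C$, so all sufficiency statements are the case $m=1$ of item~3. Necessity in items~1 and~4 is given by Proposition~\ref{prop:nec}.

Either rate in item~2 makes $\sum(1-P_n)/n$ finite, so it implies $A$ and $B$. The bound on $u_n$ follows from item~1 of Proposition~\ref{prop:nec}, together with~\eqref{eq:tail} in the polynomial case. The bounds extend from multiples of $d$ to all $n$, because $u_n$ and $\mu\{\tau\ge2n\}$ are nonincreasing and $\psi(n-d)\ge\psi(n)/2$ for large $n$.
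\end{proof}

\subsection{On the exponential rate of $P_n$}\label{ssec:rho}

\begin{proof}[Proof of item 5 of Theorem~\ref{thm:main}]
For supporting $h$, we have $P_n\le\bE\exp(\sum_{i\le n}h(r_i))=(\int e^h)^n$. So $P_n\le\rho^n$. Additivity gives $P_{n+n'}\ge P_nP_{n'}$, and in particular $P_n>0$ for all large multiples of $d$. By Fekete's lemma, $P_n^{1/n}$ converges to $\rho_0:=\sup_nP_n^{1/n}\in(0,1]$. It remains to prove $\rho\le\rho_0$.

Fix $K$ and $\epsilon\in(0,1/4)$. For a bounded probability density $f$, put $H(f):=\int f\log f\ge0$. Let $s(\cdot)$ be the binary entropy function, with natural logarithms, and let $\omega:=\epsilon+s(2\epsilon)-2\epsilon\log\rho_0$. We claim that
\begin{equation}\label{eq:entropy}
\Phi_K(f)\ge1-\epsilon\quad\Longrightarrow\quad-H(f)\le\log\rho_0+\omega.
\end{equation}
To see this, keep each node $i$ of $G$ independently with probability $f(r_i)/\|f\|_\infty$. The kept nodes form a sample from $W$ whose coordinates have density $f$, and they almost surely have profile $f/\|f\|_\infty$. By Lemma~\ref{lem:packing}, with probability tending to one, such a sample on $n$ nodes contains a tile with at least $(1-2\epsilon)n$ nodes. By the law of large numbers, with probability tending to one it also satisfies $\prod f(r_i)\le e^{n(H(f)+\epsilon)}$. Changing back to uniform coordinates, we obtain for large $n$
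\[
\tfrac12e^{-n(H(f)+\epsilon)}\le\sum_{k\ge(1-2\epsilon)n}\binom nkP_k\le e^{ns(2\epsilon)}\rho_0^{(1-2\epsilon)n}.
\]
This proves~\eqref{eq:entropy}.

Choose $b>0$ with $-b\epsilon/K\le\log\rho_0$. Let $h$ range over the $K$-supporting functions with $|h|\le b$, and $f$ over the bounded probability densities. By the Gibbs variational principle and the minimax theorem,
\begin{align*}
\min_h\log\int e^h&=\sup_f\min_h\Big(\int hf-H(f)\Big)\\
&\le\sup_f\Big(-\frac bK\big(1-\Phi_K(f)\big)-H(f)\Big)\le\log\rho_0+\omega.
\end{align*}
For the first inequality, take $h=b(w-1)/K$ with $w$ a minimizer in~\eqref{eq:dual}. For the second, use~\eqref{eq:entropy} if $\Phi_K(f)\ge1-\epsilon$, and the choice of $b$ otherwise.

Thus for every $K$ there is a $K$-supporting $h_K$ with $\int e^{h_K}\le\rho_0e^\omega$. Apply Koml\'os' theorem to the functions $e^{h_K}$, and call the limit $\chi$. Fatou's lemma gives $\int\chi\le\rho_0e^\omega$. The set $\{y\in[0,\infty)^k:\prod y_i\ge1\}$ is closed and convex, so $\prod_i\chi(x_i)\ge1$ for all $k$ and almost all $x\in T_k$. Hence $\log(\chi+\epsilon)$ is supporting, and $\rho\le\rho_0e^\omega+\epsilon$. Let $\epsilon\to0$.
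\end{proof}

\section{Step-graphons and Examples}\label{sec:examples}

\subsection{Every additive property on a step-graphon}

Let $[0,1]$ be divided into $q$ intervals of positive lengths $x^*=(x_1^*,\ldots,x_q^*)$, and let $W$ be constant on each product of two intervals. Suppose that the property depends on a coordinate only through the interval that contains it. Consider the vectors in $\Z^q$ that, with positive probability, count the nodes of a tile in the $q$ intervals. Let $\cX$ be the closed convex cone and $\Lambda_0$ the group that they generate. Neither depends on $x^*$.

\begin{corollary}\label{cor:step}
In this setting, the following hold along multiples of $d$:
\begin{enumerate}
\item If $x^*\notin\cX$, then $P_n=O(e^{-cn})$.
\item If $x^*$ is an interior point of $\cX$ in $\R^q$, then $P_n=1/m+O(e^{-cn})$, where $m=[\Z^q:\Lambda_0]/d$. Moreover, there is $k$ such that, with probability $1-O(e^{-cn})$, the graph $G_n$ either lacks the property or splits into tiles with at most $k$ nodes each.
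\item If $x^*$ is a boundary point of $\cX$ in $\R^q$, then $P_n\le1/2+O(n^{-1/2})$. If in addition $\dim\cX<q$, then $P_n=O(n^{-1/2})$.
\end{enumerate}
\end{corollary}

\begin{proof}
A vector $a$ with $a^\top y\ge0$ on $\cX$ defines a supporting step function with integral $a^\top x^*$. In item~1, choose $a$ with $a^\top x^*<0$ and apply Hoeffding's inequality. In item~3, choose $a\ne0$ with $a^\top x^*=0$, orthogonal to $\cX$ if $\dim\cX<q$, and apply the Berry--Esseen theorem. These two arguments follow~\cite{GHC}.

In item~2, each $T_k$ is a union of products of intervals, and every interval occurs in some such product. So $u(x,t)<1$ for some $t$ and all $x$. As $u(\cdot,t)$ takes finitely many values, $u_n$ decays exponentially.

Let $h$ be integrable and supporting, and let $a_i$ be its essential infimum on the $i$th interval. By the product structure, $a$ is finite and $a^\top y\ge0$ on $\cX$. Hence $\int h\ge a^\top x^*\ge0$. If $\int h=0$, then $a=0$ because $x^*$ is interior, and so $h=0$. This proves $B$. The product structure also makes every invariant constant on each interval, so $|\Gamma|=[\Z^q:\Lambda_0]$. Item~3 of Theorem~\ref{thm:main} gives the estimate for $P_n$.

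Finally, some finite set of the count vectors generates $\Lambda_0$ and spans a cone with $x^*$ in its interior. Let $k$ be the largest size of a corresponding tile. The property of splitting into tiles with at most $k$ nodes is additive and implies the original one. It has the same group and the same period, so its probability is also $1/m+O(e^{-cn})$.
\end{proof}

So, for almost every $x^*$, the probability $P_n$ tends exponentially fast to $0$ or to the reciprocal of an integer.

For cycle covers in the undirected model, $\cX$ is the edge cone. Indeed, the count vector of a cycle is a sum of incidence vectors of skeleton edges, and each skeleton edge carries cycles of lengths $4$ and $6$. These cycles also force an invariant to take opposite values at the two ends of each skeleton edge. So $m=1$ if the skeleton is connected and has an odd cycle. The corollary therefore contains items~1--3 of the main theorem of~\cite{GHC}.

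The corollary also applies to structural stability itself, in the directed step-graphon model with self-loops of~\cite{Bel}. To apply it, split each interval according to whether a node has a self-loop. If $G_n$ is structurally stable with probability tending to one, then the convergence is exponential. Moreover, with probability $1-O(e^{-cn})$, the network splits into stable subnetworks of bounded size. There are finitely many such subnetworks. So $G_n$ then supports a block diagonal Hurwitz matrix with bounded entries and a stability margin independent of $n$.

\subsection{Examples}

\emph{All polynomial rates occur for the $H$-property.} Consider cycle covers in the undirected model with $W(x,y)=(xy)^{1/(1+\alpha)}$. The set $T_k$ has full measure for every $k\ge3$. So invariants vanish and supporting functions are nonnegative, which gives $A$ and $B$. A node needs a neighbor in order to be served, and two adjacent neighbors with coordinates in $[1/2,1]$ suffice. Hence $\tau(x)$ has order $x^{-1/(1+\alpha)}$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:nec}, $1-P_n$ has order exactly $n^{-\alpha}$.

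\emph{The zero-one law can fail on an open set.} Take the property of splitting into triangles. Let the skeleton be a wheel with five rim nodes, whose hub is joined to one further node that has a self-loop. An invariant takes a value $g_0$ with $3g_0=0$ at that node and at the hub. It takes a common value $g_1$ on the rim, with $2g_1+g_0=0$. So $[\Z^7:\Lambda_0]=6$ and $d=3$. The cone $\cX$ has nonempty interior, and $P_n\to1/2$ for every $x^*$ in it.

\emph{Convergence to one alone does not imply $B$.} Let $h$ be bounded above, with $\int h=0$ and $\mu\{h<-t\}\sim1/(t\log^2t)$. The property $\sum_{i\in U}h(r_i)\ge0$ is additive, and $h$ violates $B$. Truncation at $-n/\log n$ and Chebyshev's inequality show that $\frac{\log n}{n}\sum_{i\le n}h(r_i)\to1$ in probability. So $P_n\to1$, and the hypothesis of item~4 of Theorem~\ref{thm:main} cannot be dropped.

\emph{The residual case has no general limit law.} Let $h=1$ on $[0,1/2)$ and $h=-1$ elsewhere. Let $F\ge0$ be concave on $[0,\infty)$, with $\liminf F(n)/\sqrt n=0$ and $\limsup F(n)/\sqrt n=\infty$. The property $\sum_{i\in U}h(r_i)\ge F(|U|)$ is additive. By the central limit theorem, $P_n$ has both $0$ and $1/2$ as limit points. Thus item~4 of the main theorem of~\cite{GHC} does not extend to all additive properties.

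\section{Conclusions}

For every additive property and every graphon, we have characterized polynomial, stretched exponential and exponential convergence of $P_n$ to one, along multiples of the period. In each case the criterion consists of Conditions $A$ and $B$ and the corresponding rate for a single node. We have also determined the exponential rate of $P_n$ itself, and shown that its limit is $1/m$ under Conditions $B$ and $C$. The exponential rates known for cycle covers of step-graphons are therefore consequences of additivity, whereas the limit law in the residual case depends on the particular property.

\end{document}
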